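# Small Divisors in Next-Token Prediction: The Exact Speed of Causal Kernel Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Sander and Peyré built a deep softmax Transformer that predicts the next token of any sequence $x_{t+1}=\Omega x_t$, with $\Omega$ orthogonal, up to an error that vanishes as the context grows. Their proof gives no speed. We ask whether some rotations are harder to learn in context than others, and find that the answer is arithmetic. For every non-periodic sequence, in every dimension, the exact decay exponent of the error is $(1+\beta)/(1+2\beta)$, where $\beta\in[0,\infty]$ measures how closely products of eigenvalues of $\Omega$ approach $1$. Every exponent between $1/2$ and $1$ occurs. Almost every rotation is learned at speed $1/t$ up to logarithms, and we determine the power of the logarithm in the cumulative error. For nonlinear dynamics, we show that no stationary sequence with infinitely many distinct tokens has a better exponent in mean square, and that a class of chaotic polynomial maps attains it. The main tool is a lower bound for the Kaczmarz algorithm, proved by locating the preimages of an inner function.

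## 1 Introduction

One explanation of in-context learning is that a Transformer runs an optimization algorithm during its forward pass (von Oswald et al., 2023). Sander and Peyré (2025) developed this idea for autoregressive sequences. They constructed an attention layer whose repeated application performs a *causal kernel descent*, and proved that the resulting model learns to continue certain sequences $x_{t+1}=f(x_t)$.

They obtain exponential convergence for linear attention on almost every orthogonal recursion, and for softmax attention on periodic sequences. For softmax attention on orthogonal recursions, they prove convergence without a rate.

We ask: *does the speed depend on which rotation the model is shown?* The usual measures of difficulty suggest that it does not. Two irrational rotations of the circle have the same norm in the kernel space and the same smoothness, and their tokens have the same limiting distribution. Nevertheless, we show that one can be learned with exponent $1$ and the other with exponent $1/2$.

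The reason is that the exponential kernel generates every harmonic of the rotation. A harmonic whose frequency is close to a true frequency takes a very long time to be told apart from it.

Our contributions are as follows.

- In Section 3, we state the main results. Theorem 1 gives the learning curve and its exact exponent for every non-periodic orthogonal recursion. Theorem 2 identifies the logarithmic correction. Theorem 3 gives a speed limit for all stationary sequences, and nonlinear dynamics that reach it.
- In Section 4, we present the method. We bound how long the model remembers a token, reduce orthogonal recursions to atomic measures on the circle, and estimate the cost of each atom.
- In Section 5, we work out examples. They include the nonlinear iteration that Sander and Peyré studied numerically.

## 2 Background and related work

**Causal in-context learning.** Ding et al. (2024) showed that a deep causal linear-attention model converges to online gradient descent, whereas its unmasked counterpart converges to least squares. Sander and Peyré (2025) treat exponential and softmax attention on autoregressive data, and relate their model to the Kaczmarz algorithm. Furuya et al. (2026) study the universality of causal Transformers across context lengths. Our subject is the error of one fixed model along one sequence.

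**The Kaczmarz algorithm on stationary sequences.** Kwapień and Mycielski (2001) characterized convergence through the spectral measure. The link with the inner functions of Clark (1972) is well established (Herr and Weber, 2017), and the generating function identity (7) below belongs to that theory. Berner et al. (2026) prove that, for a singular measure, all Kaczmarz series converge unconditionally exactly when the support is finite. To our knowledge, this literature has no sharp rate for a prescribed target and an infinite atomic spectrum.

**Noiseless stochastic gradient descent.** For independent inputs, Berthier et al. (2020) prove nearly matching polynomial bounds. Their exponent depends on the regularity of the target and of the features, and in infinite dimension their bound on the squared error stops short of $t^{-2}$. Theorem 3 finds this barrier without any independence. Theorem 1 shows that, along an orbit, regularity no longer determines the exponent.

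**Monitored quantum walks.** The same products of projections describe repeated quantum measurements. Grünbaum et al. (2013) proved that the mean return time equals the number of atoms of the spectral measure, in analogy with the formula of Kac (1947). Our trace identity (9) is in that spirit. In finite dimension, Liu et al. (2020) found by perturbation theory that the mean transition time grows like the inverse square of the gap between two merging eigenvalues. Proposition 3 is a non-perturbative, finite-horizon bound of this kind, uniform over all the other atoms.

**Small divisors.** Arithmetic exponents of a similar form govern spectral transitions of quasi-periodic operators (Avila et al., 2017). The scale $L\log L$ that appears here comes from the Taylor coefficients of the exponential.

## 3 The Speed of Autoregressive In-Context Learning

**Notations.** Tokens lie on the unit sphere $S^{d-1}$. We write $\kappa(x,y)=e^{\langle x,y\rangle-1}$ and $L_T=\log T/\log\log T$. Positive constants $c,C$ may depend on the sequence or its law, but never on $t$ or $T$. Complex inner products are linear in their first argument.

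### 3.1 Framework

**The model.** Each layer of the Transformer of Sander and Peyré performs the update

$$u_t^{k+1}=u_t^k-\eta\sum_{s=1}^tA_{t,s}\big(u_s^k-1_{s<t}\,x_{s+1}\big),\tag{1}$$

where $A_{t,s}$ is either $e^{\langle x_t,x_s\rangle}$ or its softmax normalization over $s\le t$. They show that, for small enough $\eta$, the iterates $u_t^k$ converge as the depth $k$ grows. The limit $\mathcal M(x_{1:t})$ is the same for both normalizations. With exponential attention and $\eta=1/e$, it is reached exactly after $t$ layers.

We study the errors $\xi_t=x_{t+1}-\mathcal M(x_{1:t})$. The fixed point equation of (1) reads

$$\sum_{s=1}^t\kappa(x_s,x_t)\,\xi_s=x_{t+1},\qquad t\ge1.\tag{2}$$

This triangular system determines the errors, and it is all that we use about the model. Since the errors can oscillate, we also consider the cumulative error

$$V(T)=\sum_{t\ge1}\min(t,T)\|\xi_t\|^2=\sum_{t=0}^{T-1}\sum_{s>t}\|\xi_s\|^2 .$$

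For instance, $\|\xi_t\|=1/t$ gives $V(T)\sim\log T$.

**Assumption 1 (Orthogonal recursions).** We have $x_1\in S^{d-1}$ and $x_{t+1}=\Omega x_t$ with $\Omega\in O(d)$, and the sequence is not periodic.

**Small divisors.** Decompose $x_1=\sum_{\lambda\in\Lambda}v_\lambda$ into nonzero complex eigenvectors of $\Omega$ with distinct eigenvalues. The set $\Lambda$ is closed under conjugation. It generates a multiplicative group $\Gamma$, which is infinite because the sequence is not periodic. Let $r$ be the rank of $\Gamma$, so that $1\le r\le\lfloor d/2\rfloor$.

For $\zeta\in\Gamma$, let $\ell(\zeta)$ be the least number of factors from $\Lambda$ whose product is $\zeta$. Define

$$\Delta(L)=\min\{|\zeta-1|:\ \zeta\in\Gamma\setminus\{1\},\ \ell(\zeta)\le L\},\qquad \beta=\limsup_{L\to\infty}\frac{\log(1/\Delta(L))}{L\log L}.$$

### 3.2 Main results

**Theorem 1 (Learning curve and exact exponent).** *Under Assumption 1, as $T\to\infty$,*

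$$V(T)=T^{o(1)}\,\Psi(T),\qquad\text{where}\quad\Psi(T)=\max_{L\ge1}\ \min\Big(\frac T{L!},\frac1{\Delta(L)^2}\Big).$$

*Moreover,*

$$\limsup_{t\to\infty}\frac{\log\|\mathcal M(x_{1:t})-x_{t+1}\|}{\log t}=-\frac{1+\beta}{1+2\beta},$$

*where the right-hand side is $-1/2$ if $\beta=\infty$.*

Informally, a resonance of order $L$ costs a total squared error of about $1/L!$, spread over about $L!/\Delta(L)^2$ tokens.

Almost every rotation has $\beta=0$, so the typical exponent does not depend on the dimension. The dimension appears at the next order.

**Theorem 2 (Logarithmic correction).** *Under Assumption 1, for all large $T$,*

$$c\,L_T^{2r}\le V(T)\le C\,\Delta(\lceil7L_T\rceil)^{-2}.$$

*In particular:*

- *The sequence $t\|\xi_t\|$ is always unbounded.*
- *If $\Delta(L)\ge cL^{-r}$ for all $L$, then $V(T)\asymp(\log T/\log\log T)^{2r}$.*
- *For $d\ge2$ and almost every $(\Omega,x_1)\in SO(d)\times S^{d-1}$, we have $V(T)=(\log T)^{2\lfloor d/2\rfloor+o(1)}$, and $\|\xi_t\|\le(\log t)^C/t$ for large $t$.*

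Sander and Peyré proved exponential convergence for periodic sequences. There is therefore a gap: on an orthogonal recursion, the error either decays exponentially or fails to be $O(1/t)$.

**Nonlinear dynamics.** We now let the sequence be random and stationary, for instance an orbit started from an invariant measure. Our lower bound needs nothing more. The upper bound needs the orbit to spread over its state space.

**Assumption 2 (Well-spread polynomial recursions).** The stationary sequence $(x_t)$ takes values in an orbit $X\subset S^{d-1}$ of a closed connected subgroup of $O(d)$, such as the sphere or a torus. It satisfies $x_{t+1}=f(x_t)$, where $f$ agrees on $X$ with a polynomial map. For some $a>0$ and all large $n$, the points $x_1,\dots,x_n$ are $n^{-a}$-dense in $X$ with probability at least $1-e^{-n^a}$.

**Theorem 3 (Speed limit).**

*(a) Every stationary sequence on $S^{d-1}$ satisfies*

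$$\sum_{t\ge1}t\,\mathbb E\|\xi_t\|^2\ \ge\ \frac14\,\mathbb E\,\#\{x_t:t\ge1\}.$$

*If the right-hand side is infinite, then $\mathbb E\|\xi_t\|^2$ is not $O(t^{-2-\epsilon})$ for any $\epsilon>0$.*

*(b) Under Assumption 2, $\mathbb EV(T)\le(\log T)^C$ and $\mathbb E\|\xi_t\|\le(\log t)^C/t$ for large $T$ and $t$.*

**Remark 1.** The slow rates come from the causal modification of the descent. With the same kernel and context, the unmasked descent predicts every orthogonal recursion with error $O(e^{-ct^{1/d}})$, uniformly in $\Omega$. We prove this in Appendix B.

## 4 Spectral Analysis of Causal Kernel Descent

This section presents the four propositions behind the theorems. All proofs are in Appendix A.

### 4.1 Forgetting a token

Let $\mathcal H=\ell^2(\mathbb N^d;\mathbb C)$ and $\phi(x)=e^{-1/2}(x^{\mathbf k}/\sqrt{\mathbf k!})_{\mathbf k\in\mathbb N^d}$, so that $\langle\phi(x),\phi(y)\rangle=\kappa(x,y)$. Let $E_L$ be the projection onto the coordinates of total degree less than $L$. On the sphere,

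$$\operatorname{rank}E_L\le L^d,\qquad\|(I-E_L)\phi(x)\|^2=e^{-1}\sum_{n\ge L}\frac1{n!}\le\frac1{L!}.\tag{3}$$

Set $\nu_t=\phi(x_t)$, $P_t=I-\nu_t\nu_t^*$ and $\Pi_{s,t}=P_tP_{t-1}\cdots P_{s+1}$, with $\Pi_{t,t}=I$. The Kaczmarz errors of a vector $h$ are $\varepsilon_t[h]=\langle\Pi_{0,t-1}h,\nu_t\rangle$. For any sequence of unit vectors $\nu_t$, induction and the relation $\Pi_{0,t}h\perp\nu_t$ give

$$\Pi_{0,t}h=h-\sum_{s=1}^t\varepsilon_s[h]\nu_s,\qquad\sum_{s=1}^t\langle\nu_s,\nu_t\rangle\varepsilon_s[h]=\langle h,\nu_t\rangle.\tag{4}$$

By Pythagoras' theorem,

$$|\varepsilon_t[h]|^2=\|\Pi_{0,t-1}h\|^2-\|\Pi_{0,t}h\|^2,\qquad\sum_{s>t}|\varepsilon_s[h]|^2\le\|\Pi_{0,t}h\|^2.\tag{5}$$

Compare (2) with (4). If a coordinate of $x_{t+1}$ equals $\langle h,\nu_t\rangle$ for all $t$, then the same coordinate of $\xi_t$ equals $\varepsilon_t[h]$.

Call a possibly random sequence $(x_t)_{t\in\mathbb Z}$ *shift-invariant* if the law of the array $(\langle x_s,x_t\rangle)_{s,t}$ is unchanged when both indices are shifted. Orthogonal recursions and stationary sequences, extended to negative times, have this property.

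**Proposition 1 (Forgetting).** *For a shift-invariant sequence and all $t\ge3$, $n\ge1$ and $h\in\mathcal H$:*

*(i)* $\displaystyle\rho(t):=\mathbb E\|\Pi_{0,t}\nu_0\|^2\le C\frac{(\log t)^d}t$;

*(ii)* $\displaystyle\mathbb E\max_{1\le j\le n}\|\Pi_{0,t}\nu_j\|^2\le Cn^2\frac{(\log t)^d}t$;

*(iii)* $\displaystyle\big(\mathbb E|\varepsilon_t[h]|\big)^2\le C\frac{(\log t)^d}t\,\mathbb E\|\Pi_{0,\lfloor t/2\rfloor}h\|^2$.

By (ii), a target is learned quickly if it is close to a combination of the first few features with moderate coefficients. Part (iii) turns this into a bound on a single prediction.

### 4.2 Reduction to an atomic measure

Let $m=\sum_\zeta m_\zeta\delta_\zeta$ be an atomic probability measure on the unit circle with $m_1>0$. Its *scalar model* is the Kaczmarz algorithm in $L^2(m)$ with unit vectors $\nu_t(\zeta)=\zeta^{1-t}$ and target $g=1_{\{1\}}/m_1$. We write

$$\varepsilon_t^m=\varepsilon_t[g],\qquad V_m(T)=\sum_{t\ge1}\min(t,T)|\varepsilon_t^m|^2.$$

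**Proposition 2 (Spectral reduction).** *Under Assumption 1, let $p_\lambda=\|v_\lambda\|^2$ and $p_*=\min_\lambda p_\lambda$. There are probability measures $m^\lambda$ on $\Gamma$, for $\lambda\in\Lambda$, such that*

$$\|\xi_t\|^2=\sum_{\lambda\in\Lambda}p_\lambda|\varepsilon_t^{m^\lambda}|^2 .$$

*Their scalar models satisfy the bounds of Proposition 1, and for all $L\ge0$,*

$$m^\lambda_\zeta\ge\frac{p_*^{L+1}}{e\,(L+1)!}\quad\text{if }\ell(\zeta)\le L,\qquad m^\lambda\{\ell>L\}\le\frac1{L!}.\tag{6}$$

### 4.3 The cost of an atom

Suppose that $m$ has just two atoms, $1$ and $\zeta$, at distance $\delta$. A direct computation gives

$$|\varepsilon^m_t|^2=m_\zeta^2\delta^2(1-m_1m_\zeta\delta^2)^{t-2},\qquad t\ge2 .$$

A squared error $m_\zeta/m_1$ is thus released over a time $1/(m_1m_\zeta\delta^2)$. In our setting the atoms are dense in the circle, and their contributions could conceivably cancel. The next proposition rules this out.

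**Proposition 3 (Lower bound).** *There is $c>0$, depending only on $m_1$, such that for every atom $\zeta\ne1$ and every $T\ge1$,*

$$V_m(T)\ge c\min\big(Tm_\zeta,\ |\zeta-1|^{-2}\big).$$

*Proof sketch.* The generating function of the errors is $(1-b(z))/(1-z)$, where $b$ is an inner function with the same boundary value at $1$ and at $\bar\zeta$. This forces almost every value $w$ with $|w|\le1/2$ to have preimages under $b$ near $1$. The Schwarz–Pick inequality bounds their total weight from below. Integrating over $w$ gives a weighted Dirichlet integral, which is controlled by $V_m(T)$. ∎

**Proposition 4 (Upper bound).** *There is $C$, depending only on $m_1$, such that for every set $H$ of atoms containing $1$,*

$$V_m(T)\le C\Big(1+\sum_{\zeta\in H\setminus\{1\}}|\zeta-1|^{-2}+T^2\,m(H^c)\Big).$$

The eventual cost of an atom is therefore set by its position, however small its mass. This is why harmonics of weight $1/L!$ matter.

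## 5 Examples

**Planar rotations.** Let $\Omega$ be the rotation by $2\pi\theta$, where $\theta$ is irrational with continued fraction denominators $q_n$. For $q_n\le L<q_{n+1}$, the best approximation property gives $\Delta(L)\asymp1/q_{n+1}$. Hence

$$\beta=\limsup_{n\to\infty}\frac{\log q_{n+1}}{q_n\log q_n}.$$

The partial quotients $a_{n+1}=\lceil q_n^{\beta q_n}\rceil$ realize any finite $\beta$. The value $\beta=\infty$ holds at the irrational points of $\bigcap_j\bigcup_{q\ge j}\{\theta:|e^{2\pi iq\theta}-1|<q^{-jq}\}$, which form a dense $G_\delta$ set.

| Angle | $\beta$ | Decay exponent |
|---|---|---|
| Almost every $\theta$, and the golden mean | $0$ | $1$ |
| $a_{n+1}=q_n^{q_n}$ | $1$ | $2/3$ |
| Baire-generic $\theta$ | $\infty$ | $1/2$ |

For the golden mean, Theorem 2 gives $V(T)\asymp(\log T/\log\log T)^2$.

**Algebraic matrices.** If $\Omega$ has algebraic entries, Liouville's inequality gives $\Delta(L)\ge C^{-L}$. Every non-periodic orbit then has exponent $1$.

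**Nonlinear rotations.** Instance (4) of Sander and Peyré acts on $\mathbb C^{d/2}$. In suitable unitary coordinates, it preserves the modulus of each coordinate and sends the vector of phases $\omega$ to $q\omega+\theta$. They observed convergence numerically for $q=2$ and $d=4$.

Let $q\ge2$ be an integer, and let $x_1$ be uniform on a torus $X=\{|z_j|=r_j\text{ for all }j\}$ with all $r_j>0$. On $X$ the map is the polynomial $z_j\mapsto e^{i\theta_j}r_j^{1-q}z_j^q$. After a translation of the phases, it shifts the base-$q$ digits of $\omega/2\pi$, which are independent and uniform. In particular, the sequence is stationary.

Given a large $n$, choose $k$ with $q^k\le n^{1/d}<q^{k+1}$. The first $k$ digits cut $X$ into at most $\sqrt n$ cells of diameter $O(n^{-1/d})$. The cells visited at times $1,1+k,1+2k,\dots$ are independent and uniform. The probability of missing a cell by time $n$ is therefore at most $\sqrt n\exp(-\lfloor n/k\rfloor/\sqrt n)$, and Assumption 2 holds with $a=1/(2d)$. Theorem 3 gives

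$$\mathbb E\|\xi_t\|\le\frac{(\log t)^C}t,\qquad\mathbb EV(T)\le(\log T)^C,\qquad\mathbb EV(T)\to\infty .$$

## Conclusion

The softmax Transformer of Sander and Peyré learns almost every rotation, and a class of chaotic maps, at speed $1/t$ up to logarithms. On non-periodic orthogonal recursions, near-resonances between eigenvalues are the only cause of a smaller exponent, and Theorem 1 gives their effect exactly.

Our results concern the fixed point of one explicit construction. They apply to exponential attention at depth at least $t$, and to softmax attention in the limit of infinite depth. They do not bound the error of shallow or fine-tuned models. Whether training removes the dependence on small divisors remains open.

## A Proofs

We first record the generating function of a scalar model. For $|z|<1$ and $h\in L^2(m)$, let $F_h(z)=\sum_{t\ge1}\varepsilon_t[h]z^{t-1}$. The second identity in (4) is a convolution equation. Together with (5), it gives

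$$K(z)F_h(z)=\sum_\zeta\frac{m_\zeta h(\zeta)}{1-\zeta z},\qquad K(z):=\sum_\zeta\frac{m_\zeta}{1-\zeta z},\qquad\|F_h\|_{H^2}\le\|h\|.\tag{7}$$

Here $\|\cdot\|_{H^2}$ is the $\ell^2$ norm of the Taylor coefficients. In particular, $F:=F_g$ satisfies

$$F(z)=\frac1{(1-z)K(z)},\qquad F(0)=1,\qquad\|F\|_{H^2}^2\le\frac1{m_1}.\tag{8}$$

### A.1 Proof of Proposition 1

Let $y_{s,t}=\Pi_{s,t}\nu_s$. Its norm depends only on the Gram matrix of $x_s,\dots,x_t$, so $\mathbb E\|y_{s,t}\|^2=\rho(t-s)$. Since $\Pi_{s-1,t}=\Pi_{s,t}P_s$,

$$\Pi_{s,t}\Pi_{s,t}^*-\Pi_{s-1,t}\Pi_{s-1,t}^*=y_{s,t}y_{s,t}^* .$$

Summing over $s$ and taking expected traces gives

$$\sum_{s=1}^ty_{s,t}y_{s,t}^*=I-\Pi_{0,t}\Pi_{0,t}^*,\qquad\sum_{u=0}^{t-1}\rho(u)=\mathbb E\operatorname{tr}\big(I-\Pi_{0,t}\Pi_{0,t}^*\big).\tag{9}$$

**(i)** The first sum in (9) is at most $I$, so $\sum_s\|E_Ly_{s,t}\|^2\le L^d$. By (4), $y_{s,t}$ is a combination of $\nu_s,\dots,\nu_t$ with coefficients of modulus at most $1$. Thus (3) gives $\|(I-E_L)y_{s,t}\|^2\le t^2/L!$. As $\rho$ is nonincreasing,

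$$t\,\rho(t-1)\le L^d+t^3/L! .$$

Choose $L=O(\log t)$ with $L!\ge t^3$.

**(ii)** The claim is trivial if $n>t/2$. Otherwise, let $j\le n$. We have $\Pi_{s-1,t}=\Pi_{s,t}-y_{s,t}\nu_s^*$ and $\Pi_{j-1,t}\nu_j=0$. Therefore

$$\Pi_{0,t}\nu_j=-\sum_{s=1}^{j-1}\langle\nu_j,\nu_s\rangle\,y_{s,t}.$$

Its squared norm is at most $n\sum_{s\le n}\|y_{s,t}\|^2$. This bound does not depend on $j$, and its expectation is at most $n^2\rho(t-n)$.

**(iii)** With $s=\lfloor t/2\rfloor$,

$$|\varepsilon_t[h]|=|\langle\Pi_{0,s}h,\Pi_{s,t-1}^*\nu_t\rangle|\le\|\Pi_{0,s}h\|\;\|P_{s+1}\cdots P_{t-1}\nu_t\|.$$

The reversed sequence $(x_{-t})$ is also shift-invariant. By (i), the last factor has mean square at most $C(\log t)^d/t$. The Cauchy–Schwarz inequality concludes the proof. ∎

### A.2 Proof of Proposition 2

The vectors $v_\lambda$ are orthogonal, so $\sum_\lambda p_\lambda=1$ and $\langle x_s,x_t\rangle=\sum_\lambda p_\lambda\lambda^{t-s}$. Expanding the exponential gives

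$$\kappa(x_s,x_t)=\sum_{\zeta\in\Gamma}\sigma_\zeta\,\zeta^{t-s},\qquad\sigma_\zeta=e^{-1}\sum_{n\ge0}\frac1{n!}\sum_{\lambda_1\cdots\lambda_n=\zeta}p_{\lambda_1}\cdots p_{\lambda_n}.$$

The terms of order $n$ have total mass $e^{-1}/n!$, so $\sigma$ is a probability measure. Set $m^\lambda_\zeta=\sigma_{\lambda\zeta}$.

If $\ell(\zeta)\le L$, then $\lambda\zeta$ is a product of at most $L+1$ elements of $\Lambda$, which gives the first bound in (6). If $\ell(\zeta)>L$, then $\ell(\lambda\zeta)\ge L$ because $\bar\lambda\in\Lambda$. Only orders $n\ge L$ then contribute, which gives the second bound.

The map $\zeta^{1-t}\mapsto\lambda^{t-1}\phi(x_t)$, for $t\in\mathbb Z$, preserves inner products. It extends to an isometry $J_\lambda:L^2(m^\lambda)\to\mathcal H$ that intertwines the two families of projections. Proposition 1 therefore transfers to the scalar model.

Moreover, $\langle J_\lambda g,\phi(x_t)\rangle=\lambda^{t-1}$ and $\varepsilon_t[J_\lambda g]=\lambda^{t-1}\varepsilon_t^{m^\lambda}$. Since $x_{t+1}=\sum_\lambda\lambda^tv_\lambda$, equations (2) and (4) give

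$$\xi_t=\sum_\lambda\lambda^t\,\varepsilon_t^{m^\lambda}\,v_\lambda .$$

Orthogonality of the $v_\lambda$ finishes the proof. ∎

### A.3 Proof of Proposition 3

For a Blaschke product $B$ with zeros $(a_n)$, and for $|u|=1$, write

$$D_B(u)=\sum_n\frac{1-|a_n|^2}{|u-a_n|^2}.$$

We use four classical facts. For (F1), (F2) and (F4), see Garnett (2007, Chapters I and II).

- **(F1)** Frostman's theorem: if $b$ is a nonconstant inner function, then $(b-w)/(1-\bar wb)$ is a Blaschke product for almost every $w$ in the unit disc $\mathbb D$.
- **(F2)** A Blaschke product $B$ extends analytically across any arc at positive distance from its zeros. On that arc its argument increases at speed $D_B$.
- **(F3)** $\lim_{s\uparrow1}(1-|B(su)|^2)/(1-s^2)=D_B(u)$.
- **(F4)** The Schwarz–Pick inequality: for $z,z'\in\mathbb D$,
$$|B(z)-B(z')|^2\le|z-z'|^2\,\frac{1-|B(z)|^2}{1-|z|^2}\,\frac{1-|B(z')|^2}{1-|z'|^2}.$$

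To see (F3), let $B^{(n)}$ be the product of the first $n-1$ factors. Telescoping gives

$$\frac{1-|B(z)|^2}{1-|z|^2}=\sum_n|B^{(n)}(z)|^2\frac{1-|a_n|^2}{|1-\bar a_nz|^2}.$$

Since $|1-\bar a_nsu|\ge|u-a_n|/2$, dominated convergence applies when $D_B(u)$ is finite, and Fatou's lemma applies otherwise.

Let $\omega=\bar\zeta$ and $\delta=|\zeta-1|$. Since $V_m(T)\ge|F(0)|^2=1$, we may assume that $\delta\le m_1/6$.

**Step 1: the inner function.** Since $\operatorname{Re}K>1/2$, the function $b=1-1/K$ maps $\mathbb D$ into itself. It satisfies

$$\frac{1-|b(z)|^2}{|1-b(z)|^2}=2\operatorname{Re}K(z)-1=\sum_{\zeta'}m_{\zeta'}\frac{1-|z|^2}{|1-\zeta'z|^2}.$$

The right-hand side is the Poisson integral of a singular measure, so its radial limit is zero almost everywhere. Hence $b$ is inner. It is nonconstant because $b(0)=0$.

By dominated convergence, $(1-s)K(s)\to m_1$ and $(1-s)K(s\omega)\to m_\zeta$ as $s\uparrow1$. Thus $b$ has radial limit $1$ at both $1$ and $\omega$, and

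$$\frac{1-|b(s)|^2}{1-s^2}\to\frac1{m_1},\qquad\frac{1-|b(s\omega)|^2}{1-s^2}\to\frac1{m_\zeta}.$$

Fix $w$ with $|w|\le1/2$ for which $B=(b-w)/(1-\bar wb)$ is a Blaschke product. It has the same unimodular radial limit at $1$ and at $\omega$. From (F3) and the identity $1-|B|^2=(1-|w|^2)(1-|b|^2)/|1-\bar wb|^2$, we get

$$D_B(1)=\frac\tau{m_1},\qquad D_B(\omega)=\frac\tau{m_\zeta},\qquad\tau=\frac{1-|w|^2}{|1-w|^2}\in\Big[\frac13,3\Big].\tag{10}$$

**Step 2: preimages near $1$.** Factor $B=B_1B_2$, where $B_1$ has the zeros with $|a-1|\le2\delta$ and $B_2$ has the others. Write $D_i=D_{B_i}(1)$. By (10),

$$1/3\le D_1+D_2\le3/m_1 .$$

The short arc from $1$ to $\omega$ has length between $\delta$ and $\pi\delta/2$. For $u$ on this arc and $a$ a zero of $B_2$, we have $\frac12|1-a|\le|u-a|\le\frac32|1-a|$. By (F2), the argument of $B_2$ changes along the arc by an amount between $\frac49\delta D_2$ and $2\pi\delta D_2$. The latter is at most $\pi$, because $\delta\le m_1/6$. Hence

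$$|B_2(\omega)-B_2(1)|\ge\frac2\pi\cdot\frac49\,\delta D_2\ge\frac{\delta D_2}4 .$$

Since $B(1)=B(\omega)$, the radial limits of $B_1=B/B_2$ satisfy $|B_1(\omega)-B_1(1)|=|B_2(\omega)-B_2(1)|$.

Apply (F4) to $B_1$ at the points $s$ and $s\omega$, and let $s\uparrow1$. With (F3) and (10), this gives

$$\frac{\delta^2D_2^2}{16}\le\delta^2D_1D_{B_1}(\omega)\le\delta^2D_1\frac3{m_\zeta}.$$

So $D_1\ge m_\zeta D_2^2/48$. At least one of $D_1,D_2$ is at least $1/6$, and in either case

$$\sum_{b(a)=w,\ |a-1|\le2\delta}\frac{1-|a|^2}{|1-a|^2}=D_1\ge\frac{m_\zeta}{1728}.\tag{11}$$

Let $W(z)=\min(1,T(1-|z|^2))$. Either some point $a$ in (11) has $W(a)=1$, or all of them have $W(a)=T(1-|a|^2)$. Therefore

$$\sum_{b(a)=w}\frac{W(a)}{|1-a|^2}\ge M:=\min\Big(\frac1{4\delta^2},\frac{Tm_\zeta}{1728}\Big).\tag{12}$$

By (F1), this holds for almost every $w$ with $|w|\le1/2$.

**Step 3: integration over $w$.** Let $dA$ be the area measure normalized so that $\mathbb D$ has mass $1$. Write $F(z)=\sum_{n\ge0}F_nz^n$, so that $F_n=\varepsilon^m_{n+1}$. In polar coordinates,

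$$\int_{\mathbb D}|F'|^2W\,dA=\sum_{n\ge1}n^2|F_n|^2\int_0^1s^{n-1}\min(1,T(1-s))\,ds\le\sum_{n\ge1}\min(n,T)|F_n|^2\le V_m(T).$$

The Cauchy–Schwarz inequality and (8) give Carleman's bound

$$\int_{\mathbb D}|F|^4\,dA=\sum_{n\ge0}\frac1{n+1}\Big|\sum_{j=0}^nF_jF_{n-j}\Big|^2\le\|F\|_{H^2}^4\le\frac1{m_1^2}.$$

By (8), $b=1-(1-z)F$, so $b'=F-(1-z)F'$. On the set $\{|b|\le1/2\}$ we have $1/|1-z|\le2|F|$, and therefore $|b'|/|1-z|\le|F'|+2|F|^2$.

Integrate (12) over $w$ and change variables by $w=b(z)$, counting preimages with multiplicity. This gives

$$\frac M4\le\int_{\{|b|\le1/2\}}\frac{|b'(z)|^2}{|1-z|^2}\,W(z)\,dA(z)\le2V_m(T)+\frac8{m_1^2}\le\Big(2+\frac8{m_1^2}\Big)V_m(T).\qquad∎$$

### A.4 Proof of Proposition 4

Let $g_t=\Pi_{0,t}g$. By (5), $V_m(T)\le\sum_{t=0}^{T-1}\|g_t\|^2$. For an atom $\zeta\ne1$, (4) gives

$$|g_t(\zeta)|=\Big|\sum_{s=1}^t\varepsilon^m_s\,\zeta^{t-s}\Big|.$$

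This is the modulus of the coefficient of $z^t$ in $zF(z)/(1-\zeta z)$.

Consider $h=1_{\{\zeta\}}/m_\zeta-g$, an approximate version of the dark states of quantum detection theory (Thiel et al., 2019). By (7) and (8),

$$F_h(z)=\frac1{K(z)}\Big(\frac1{1-\zeta z}-\frac1{1-z}\Big)=(\zeta-1)\frac{zF(z)}{1-\zeta z}.$$

Since $\|h\|^2=1/m_\zeta+1/m_1\le1/(m_1m_\zeta)$, we obtain

$$m_\zeta\sum_{t\ge0}|g_t(\zeta)|^2\le\frac1{m_1|\zeta-1|^2}.$$

We use this bound for $\zeta\in H\setminus\{1\}$. For $\zeta\notin H$, we use $|g_t(\zeta)|^2\le t/m_1$, which follows from (8) and the Cauchy–Schwarz inequality.

It remains to treat the atom at $1$. For $t\ge1$, the relation $g_t\perp\nu_t$ gives

$$m_1^2|g_t(1)|^2\le\Big(\sum_{\zeta\ne1}m_\zeta|g_t(\zeta)|\Big)^2\le\sum_{\zeta\ne1}m_\zeta|g_t(\zeta)|^2 .$$

Finally, $\|g_0\|^2=1/m_1$. Summing over $t<T$ proves the claim. ∎

### A.5 Proof of Theorem 2

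Let $\Gamma_L=\{\zeta\in\Gamma:\ell(\zeta)\le L\}$. Distinct points of $\Gamma_L$ are at distance at least $\Delta(2L)$ from each other. Since $\Lambda$ contains $r$ multiplicatively independent elements, $|\Gamma_L|\ge cL^r$. Hence $\Delta(2L)\le CL^{-r}$.

**Lower bound.** Take $L=\lfloor L_T/8\rfloor$, and let $\zeta$ attain $\Delta(2L)$. By (6), $m^\lambda_\zeta\ge T^{-1/4-o(1)}$. For large $T$, Propositions 2 and 3 give

$$V(T)\ge c\min\big(T^{1/2},\Delta(2L)^{-2}\big)\ge cL_T^{2r}.$$

**Upper bound.** Take $L=\lceil3L_T\rceil$, so that $L!\ge T^2$ for large $T$. Apply Proposition 4 with $H=\Gamma_L$. By (6), $T^2m^\lambda(H^c)\le1$. On each half circle, the $j$-th point of $H$ after $1$ is at distance at least $\frac2\pi j\Delta(2L)$ from $1$. Thus

$$\sum_{\zeta\in H\setminus\{1\}}|\zeta-1|^{-2}\le C\Delta(2L)^{-2}\le C\Delta(\lceil7L_T\rceil)^{-2}.$$

The constant terms are absorbed because $\Delta\le2$.

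**Consequences.** If $t\|\xi_t\|$ were bounded, then $V(T)=O(\log T)$, which contradicts the lower bound. The second item follows directly from the two bounds.

For the third item, the $\lfloor d/2\rfloor$ rotation angles $2\pi\theta_j$ of a Haar-distributed $\Omega$ have an absolutely continuous law. They are almost surely rationally independent together with $2\pi$, and almost every $x_1$ has a nonzero component in each eigenspace. Hence $r=\lfloor d/2\rfloor$.

For $k\in\mathbb Z^r\setminus\{0\}$, the set of $\theta$ with $|e^{2\pi i\langle k,\theta\rangle}-1|<|k|^{-r-\epsilon}$ has measure $O(|k|^{-r-\epsilon})$. By the Borel–Cantelli lemma, almost surely $\Delta(L)\ge c_\epsilon L^{-r-\epsilon}$ for every $\epsilon>0$. This gives $V(T)=(\log T)^{2r+o(1)}$.

Finally, the proof of Proposition 4 bounds the sum $\sum_{t<T}\|g_t\|^2$, whose terms are nonincreasing. So $\|g_t\|^2\le(\log t)^C/t$ for large $t$, and Proposition 1(iii) gives the pointwise bound. ∎

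### A.6 Proof of Theorem 1

The function $\Psi$ is nondecreasing and satisfies $1/4\le\Psi(T)\le T$.

**Lower bound on $V$.** The maximum defining $\Psi(T)$ is attained at some $L$ with $L!\le4T$, so $L=O(L_T)$. Let $\zeta$ attain $\Delta(L)$. Proposition 3 and (6) give

$$V(T)\ge c\,\frac{p_*^{L+1}}{L+1}\,\Psi(T)\ge T^{-o(1)}\Psi(T).$$

**Upper bounds.** Fix $m=m^\lambda$ and $t\ge3$, and set $\Delta(0)=2$. Let $L\ge0$ be the smallest integer such that $t/(L+1)!\le\Delta(L+1)^{-2}$, and let $\delta=\Delta(L)$. This choice gives

$$\frac t{(L+1)!}\le\Psi(t),\qquad\delta^{-2}\le\Psi(t),\qquad L!\le4t .$$

The atoms with $0<|\zeta-1|<\delta$ satisfy $\ell(\zeta)>L$. By (6), their total mass is at most $1/L!\le C(\log t)\Psi(t)/t$.

Let $n=\lceil4/\delta\rceil$ and $k=\lceil\log_2t\rceil$, and define

$$\chi(\zeta)=\Big(\frac1n\sum_{j=0}^{n-1}\zeta^{-j}\Big)^k .$$

Then $\chi(1)=1$ and $|\chi|\le1$. Where $|\zeta-1|\ge\delta$, we have $|\chi(\zeta)|\le(2/(n\delta))^k\le1/t$. Hence

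$$\|g-\chi/m_1\|^2\le C(\log t)\,\Psi(t)/t .$$

Moreover, $\chi$ is a convex combination of $\nu_1,\dots,\nu_{nk}$. Proposition 1(ii) gives

$$\|\Pi_{0,t}\chi\|^2\le C(nk)^2(\log t)^d/t\le C(\log t)^{d+2}\,\Psi(t)/t .$$

Together, these estimates yield $\|\Pi_{0,t}g\|^2\le C(\log t)^{d+2}\Psi(t)/t$. Using (5), Proposition 1(iii) and Proposition 2, we conclude that

$$V(T)\le C(\log T)^{d+3}\,\Psi(T),\qquad\|\xi_t\|^2\le C(\log t)^{2d+2}\,\frac{\Psi(t)}{t^2}.\tag{13}$$

This proves the first statement of the theorem.

**The growth of $\Psi$.** Let $\gamma=\limsup_T\log\Psi(T)/\log T$, which lies in $[0,1]$. We claim that $\gamma=2\beta/(1+2\beta)$, read as $1$ when $\beta=\infty$. Recall that $\log L!\sim L\log L$.

If $\beta<\beta'<\infty$, then $\Delta(L)^{-2}\le C(L!)^{2\beta'}$ for all $L$. Hence

$$\Psi(T)\le C\sup_{y>0}\min\big(T/y,\ y^{2\beta'}\big)=C\,T^{2\beta'/(1+2\beta')}.$$

If $0<\beta'<\beta$, then $\Delta(L)^{-2}\ge(L!)^{2\beta'}$ for infinitely many $L$. For these $L$ and $T=\lceil(L!)^{1+2\beta'}\rceil$, we get $\Psi(T)\ge(L!)^{2\beta'}$. Letting $\beta'\to\beta$ proves the claim.

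**The exponent.** By (13),

$$\limsup_{t\to\infty}\frac{\log\|\xi_t\|}{\log t}\le\frac\gamma2-1=-\frac{1+\beta}{1+2\beta}.$$

Suppose that the inequality is strict. Then $\|\xi_t\|^2\le Ct^{\gamma'-2}$ for some $\gamma'<\gamma$.

If $\gamma>0$, we may take $0<\gamma'<1$. Then $V(T)=O(T^{\gamma'})$, which contradicts $V(T)\ge T^{-o(1)}\Psi(T)$. If $\gamma=0$, then $V$ is bounded, which contradicts Theorem 2. ∎

### A.7 Proof of Theorem 3

**(a)** Let $(\xi'_t)_{t\ge0}$ be the errors when the context starts at $x_0$. Then $\xi'_0=x_1$, and $\xi'_t$ has the law of $\xi_{t+1}$. Subtracting the two systems (2) gives

$$\sum_{s=1}^t\kappa(x_s,x_t)(\xi_s-\xi'_s)=\kappa(x_0,x_t)\,x_1,\qquad t\ge1 .$$

By (4), $\xi_t-\xi'_t=\varepsilon_t[\nu_0]\,x_1$. Since $\|x_1\|=1$, equation (5) gives

$$\mathbb E\|\xi_t-\xi'_t\|^2=\rho(t-1)-\rho(t).$$

By Proposition 1(i), $\rho(t)\to0$. Therefore

$$\sum_{t\ge0}\rho(t)=\sum_{t\ge1}t\,\mathbb E\|\xi_t-\xi'_t\|^2\le4\sum_{t\ge1}t\,\mathbb E\|\xi_t\|^2 .$$

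We now bound the left-hand side from below. The operator $\Pi_{0,t}$ preserves the span of $\nu_1,\dots,\nu_t$ and is the identity on its orthogonal complement. The trace in (9) therefore equals that of the positive operator $I-\Pi_{0,t}^*\Pi_{0,t}$.

Fix $n$. By Proposition 1(ii) and monotonicity, almost surely $\Pi_{0,t}\nu_j\to0$ for all $1\le j\le n$. Hence

$$\liminf_{t\to\infty}\operatorname{tr}\big(I-\Pi_{0,t}^*\Pi_{0,t}\big)\ge\dim\operatorname{span}(\nu_1,\dots,\nu_n)=\#\{x_1,\dots,x_n\}.$$

The last equality holds because polynomials interpolate arbitrary values at distinct points. Apply Fatou's lemma in (9), and let $n\to\infty$.

**(b)** Let $G$ be the group, and let $dy$ be the $G$-invariant probability measure on $X$.

*Representing the target.* The operator $\mathcal Kh=\int\kappa(\cdot,y)h(y)\,dy$ on $L^2(X)$ commutes with $G$. It is injective: $\langle\mathcal Kh,h\rangle=\|\int h\phi\,dy\|^2$ vanishes only if $h$ is orthogonal to every polynomial.

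By the Peter–Weyl theorem, the isotypic components of $L^2(X)$ are finite dimensional, so $\mathcal K$ is bijective on each of them. Polynomials of bounded degree form a finite-dimensional invariant space, which lies in a finite sum of these components. Each coordinate of $f$ therefore equals $\mathcal Kh$ on $X$ for some $h\in L^2(X)$.

Fix one coordinate, and put $g=\int h(y)\phi(y)\,dy\in\mathcal H$. The corresponding coordinate of $\xi_t$ is $\varepsilon_t[g]$.

*Sampling polynomials.* The orbit $X$ is a compact homogeneous submanifold. Any two sufficiently close points $x,y\in X$ thus satisfy $y=e^Zx$, for some $Z$ in the Lie algebra of $G$ with $\|Z\|\le C_0\|x-y\|$.

Let $\psi$ be a polynomial of degree less than $L$. Then $s\mapsto\psi(e^{sZ}x)$ is an exponential sum with real frequencies of modulus at most $L\|Z\|$, and it is bounded by $\sup_X|\psi|$. Bernstein's inequality bounds its derivative by the product of these two numbers, so

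$$|\psi(x)-\psi(y)|\le C_0L\|x-y\|\sup_X|\psi|.$$

For large $t$, take $L=\lceil\log t\rceil$, so that $L!\ge t$. Take $n=\lceil(C_1\log t)^{1/a}\rceil$ with $C_1$ large. By Assumption 2, with probability at least $1-1/t$, the points $x_1,\dots,x_n$ are $1/(2C_0L)$-dense in $X$. On this event, every such $\psi$ satisfies

$$\sup_X|\psi|\le2\max_{j\le n}|\psi(x_j)|.$$

*Quadrature.* On the same event, the Hahn–Banach theorem gives weights $\alpha_j$ with $\sum_j|\alpha_j|\le2\|h\|_{L^1}$ such that $\int h\psi\,dy=\sum_{j\le n}\alpha_j\psi(x_j)$ for all $\psi$ of degree less than $L$. Thus $E_L(g-\sum_j\alpha_j\nu_j)=0$. By (3),

$$\|\Pi_{0,t}g\|\le\frac{3\|h\|_{L^1}}{\sqrt t}+2\|h\|_{L^1}\max_{j\le n}\|\Pi_{0,t}\nu_j\|.$$

Off this event, $\|\Pi_{0,t}g\|\le\|g\|$. Proposition 1(ii) now gives

$$\mathbb E\|\Pi_{0,t}g\|^2\le C(\log t)^{d+2/a}/t .$$

Sum over the $d$ coordinates. The bound on $\mathbb EV(T)$ follows from (5), and the bound on $\mathbb E\|\xi_t\|$ follows from Proposition 1(iii). ∎

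## B Additional results

**The unmasked descent.** We prove the claim in Remark 1. Gradient descent on the pairs $(x_s,x_{s+1})_{s<t}$, started at zero with a small step size, converges to the interpolant of minimal norm.

Each coordinate of $x\mapsto\Omega x$ has the form $\langle h,\phi(x)\rangle$ with $\|h\|=\sqrt e$. Its interpolant is the projection of $h$ onto $\operatorname{span}(\nu_1,\dots,\nu_{t-1})$. The prediction error at $x_t$ is therefore at most $\sqrt{ed}\,R_t$, where $R_t$ is the distance from $\nu_t$ to that span.

By shift invariance, $R_t$ is nonincreasing. If $G_t$ is the Gram matrix of $\nu_1,\dots,\nu_t$, then

$$R_t^{2t}\le\prod_{s=1}^tR_s^2=\det G_t .$$

All eigenvalues of $G_t$ are at most $t$. By (3), $G_t$ is the sum of two positive semidefinite matrices, one of rank at most $L^d$ and one of trace at most $t/L!$. With $L=\lfloor(t/2)^{1/d}\rfloor$, at least half of the eigenvalues are thus at most $t/L!$. It follows that

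$$R_t^2\le\frac t{\sqrt{L!}}\le Ce^{-ct^{1/d}},$$

with constants that depend only on $d$.
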